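\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\scshape\mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape\mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape\mdseries Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf The Independence Threshold for Symmetric Toeplitz Compressed Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ Huang, Fan and Zhu showed that a $k\times n$ symmetric Toeplitz matrix generated by $n$ independent variables has the restricted isometry property of order $s$ when $k\ge const\cdot s^3\ln(n/s)$. We prove that $k\ge const\cdot s\ln n\ln k$ rows suffice, and that the generating variables need only be $t$-wise independent, with $t$ of order $\ln n/\ln(1+k/(s^2\ln n))$. For $n\ge k^6$ this order of $t$ is best possible. The number of rows improves the Krahmer--Mendelson--Rauhut bound even for independent entries, and the result holds for any fixed set of rows. As an application, the probing signal for a sparse linear system can be produced by a short shift register.

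\section{Introduction}

In compressed sensing one observes $y=Ax$, where $A$ is a $k\times n$ measurement matrix with $k\ll n$ and $x\in\mathbb{R}^n$ has at most $m$ nonzero entries. The signal is sought as the solution of
$$\min\|z\|_1\quad\mbox{subject to}\quad Az=y.\eqno(1.1)$$
Let $\delta_s(A)$ be the least $\delta$ such that
$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\eqno(1.2)$$
for all $s$-sparse $x$. When $\delta_s(A)$ is small, $A$ is said to have the {\it restricted isometry property} (RIP) of order $s$. For example, $\delta_{3m}(A)<1/3$ guarantees that (1.1) recovers every $m$-sparse signal \cite{can}.

Matrices with independent Gaussian or Bernoulli entries have RIP with $O(s\ln(en/s))$ rows \cite{bar}. Measurement by convolution, however, imposes a Toeplitz or circulant structure. For such matrices the dependence on $s$ was lowered from cubic \cite{baj} to quadratic \cite{hau} and then to $s^{3/2}$ \cite{rrt}. The best published bound we know for a prescribed set of rows is $O(s\ln^2s\ln^2n)$, due to Krahmer, Mendelson and Rauhut \cite{kmr}. The smaller bounds in \cite{mrw,hpx} require randomly chosen rows. These works use a generator with fully independent entries. Limited independence has been studied for unstructured matrices \cite{bfmm,rao}, where $O(s\ln(en/s))$-wise independence is known to suffice.

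In order to generate fewer independent variables, Huang, Fan and Zhu \cite{hfz} considered the partial {\it symmetric} Toeplitz matrix $A=(a_{n-|i-j|})$, that is,
$$A=\left[\begin{array}{ccccc}
a_n&a_{n-1}&\cdots&a_2&a_1\\
a_{n-1}&a_n&\cdots&a_3&a_2\\
\vdots&\vdots&\ddots&&\vdots\\
a_{n-k+1}&a_{n-k+2}&\cdots&\cdots&a_k
\end{array}\right],\qquad a_i=\xi_i/\sqrt k.\eqno(1.3)$$
For independent Gaussian, Bernoulli or ternary $\xi_1,\dots,\xi_n$, their main theorem gives RIP of order $3m$ with probability $1-e^{-ck/m^2}$, provided $k\ge const\cdot m^3\ln(n/m)$.

In this paper we determine how much independence the matrix (1.3) needs. A sequence is {\it $t$-wise independent} if any $t$ of its terms are independent. Put
$$u=\frac{k}{s^2\ln n},\qquad t^*=\frac{\ln n}{\ln(1+u)}.\eqno(1.4)$$
We show that $t$-wise independent entries give RIP of order $s$ with probability at least $1-n^{-1}e^{-c\min\{t,k/s\}}$ as soon as
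$$k\ge const\cdot s\ln n\cdot\min\{\sqrt s,\ln k\},\qquad t\ge const\cdot t^*$$
(Theorem 2.3). Conversely, if $s\ln n\le k\le n^{1/6}$ and $t$ is a small multiple of $t^*$, there are $t$-wise independent signs for which $A$ has an $s$-sparse null vector with high probability (Theorem 2.5).

With $s=3m$, this improves the number of rows, the probability and the independence assumption of \cite{hfz}. For $k\le s^2\ln n$ the threshold $t^*$ has order $s^2\ln^2n/k$. With the number of rows used in \cite{hfz} and $n$ polynomial in $m$, it is a constant.

\section{Main Result}

A union bound over all sparse vectors needs about $s^2$ rows for Toeplitz matrices. The chaining proof of \cite{kmr} avoids this loss by decoupling, which uses full independence. We avoid decoupling by splitting $\mathbb{R}^k$ along singular subspaces, so that only low moments of individual quadratic forms are needed.

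Several ingredients come from earlier work. Maurey's empirical method was applied to RIP in \cite{rv}. Our splitting is a matrix analogue of the splitting of Fourier coefficients by size in \cite{bou,hr}. Charging all scales to one monotone functional is Talagrand's scheme \cite{tal}, and entropy has recently been used for the RIP of Fourier matrices in \cite{bik}. The scale $s^2/k$ appears in work on certifying RIP \cite{kz,dkwb}, and our lower bound starts from a sign version of the planted null vector of \cite{dkwb}.

Throughout, $3\le s\le k\le n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. We consider matrices $A=(\xi_{\pi(i,j)}/\sqrt k)$ whose $k\times n$ array of indices $\pi$ is {\it admissible}, meaning that
\begin{itemize}
\item no index occurs more than twice in one column, and
\item two different columns agree in at most one row.
\end{itemize}
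The array of (1.3) is admissible, since $|i-j|=|i-j'|$ with $j\ne j'$ forces $i=(j+j')/2$.

Write the $j$-th column of $A$ as $V_j\xi$ with $V_j$ deterministic, and put $V_x=\sum_jx_jV_j$, so that $Ax=V_x\xi$. Each $V_j$ has at most $k$ nonzero columns, and admissibility gives
$$\|V_j\|_F=1,\qquad\|V_j\|^2\le2/k,\qquad\big|\|V_x\|_F^2-\|x\|_2^2\big|\le\|x\|_1^2/k.\eqno(2.1)$$

For $K\ge1$, say that $\xi$ has {\it property $Q(t,K)$} if
$$\|\xi^TB\xi-\tr B\|_{L_q}\le K\big(\sqrt q\,\|B\|_F+q\|B\|\big)\eqno(2.2)$$
for every even $q$ with $2\le q\le t/2$ and every real matrix $B$ supported on a principal submatrix of order at most $2k^2$. The letter $C$ denotes constants depending at most on $K$.

\vspace{2mm}
{\bf Remark 1.} Suppose that the $\xi_i$ have mean $0$ and variance $1$, and that $\E e^{\xi_i^2/L^2}\le2$. If they are independent, (2.2) is the Hanson--Wright inequality \cite{hw}, with $K$ depending only on $L$. Each monomial of $(\xi^TB\xi-\tr B)^q$ involves at most $2q$ variables. Hence {\it $t$-wise independence already implies $Q(t,K)$}. This covers the three distributions of \cite{hfz}, with $L=2$.

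\begin{lemma}
Let $W_1,\dots,W_{2n}$ be matrices of the same size, with $k$ rows and $\|W_i\|\le\rho$.

{\rm(i)} If $Z$ is the average of $M\le k$ independent draws from a distribution on $\{W_i\}$ with mean $X$, then
$$\E(Z-X)(Z-X)^T\preceq\frac{\rho^2}{M}I,\qquad\E\|Z-X\|\le5\rho\sqrt{\frac{\ln k}{M}}.$$

{\rm(ii)} Let $\mathcal K$ be a nonempty subset of the convex hull of $\{W_i\}$, and let $4^J\le k$. There are sets $T_0,\dots,T_J\subset\mathcal K$ with $|T_j|\le e^{2\cdot4^j}$ such that, for every $X\in\mathcal K$,
$$\sum_{j=0}^J4^j\min_{Y\in T_j}\|X-Y\|^2\le C\rho^2\ln n\ln k.$$
\end{lemma}

{\it Proof.} (i) The first bound follows from independence and $W_iW_i^T\preceq\rho^2I$. For fixed $d_1\times d_2$ matrices $B_1,\dots,B_M$ of norm at most $\rho$ and independent uniform signs $\epsilon_l$, we have $\E\|\sum\epsilon_lB_l\|\le\rho\sqrt{2M\ln(d_1+d_2)}$ \cite[Theorem 4.1.1]{tro}. The rows of the $M$ sampled matrices span at most $Mk$ dimensions, so we may take $d_1+d_2\le k+k^2\le k^3$. Symmetrization gives the second bound.

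(ii) For a probability vector $\mu$ on $\{1,\dots,2n\}$, let $W(\mu)=\sum\mu_iW_i$ and let $H(\mu)$ be its entropy. We use two standard facts about the relative entropy $D$. First, if $\nu$ maximizes $H$ on a closed convex set containing $\mu$, then $D(\mu\|\nu)\le H(\nu)-H(\mu)$ \cite{csi}. Second, by data processing, an event of probability at least $1/2$ under $\mu^{\otimes M}$ has probability at least $e^{-2MD(\mu\|\nu)-2}$ under $\nu^{\otimes M}$.

Put $r_l=10\rho\sqrt{\ln k}\,2^{-l}$ for $l\in\mathbb Z$. Define a Markov chain $Z_0=0,Z_1,\dots,Z_J$ as follows. Given $Z_{l-1}$, let $\nu$ maximize $H$ subject to
$$\|W(\nu)-Z_{l-1}\|\le3r_{l-1},\eqno(2.3)$$
taking $\nu$ uniform if (2.3) has no solution. Let $Z_l$ be the average of $4^l$ matrices drawn independently according to $\nu$.

Fix $X\in\mathcal K$; the chain does not depend on $X$. Set
$$\Psi(r)=\max\{H(\mu):\|W(\mu)-X\|\le r\},\qquad h_l=\Psi(r_{l-4})-\Psi(r_l).$$
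Since $\Psi$ is nondecreasing with values in $[0,\ln 2n]$, we have $h_l\ge0$ and $\sum_lh_l\le4\ln2n$.

Suppose that $\|Z_{l-1}-X\|\le2r_{l-1}$, as is true for $l=1$. Let $\mu$ attain $\Psi(r_l)$. Then $\mu$ satisfies (2.3), and $\|W(\nu)-X\|\le5r_{l-1}\le r_{l-4}$. The first fact gives $D(\mu\|\nu)\le h_l$. By (i) and Markov's inequality, an average of $4^l$ draws from $\mu$ lies within $2r_l$ of $X$ with probability at least $1/2$. The second fact and induction now give
$$\Pr(\|Z_l-X\|\le2r_l)\ge e^{-L_l(X)},\qquad L_l(X)=\sum_{i=1}^l(2\cdot4^ih_i+2).$$
Exchanging the order of summation shows that $\sum_{l=1}^J4^{-l}L_l(X)\le C\ln n$.

For $0\le j,l\le J$, choose a maximal subset of $\{X\in\mathcal K:L_l(X)\le4^j\}$ with pairwise distances greater than $4r_l$. The balls of radius $2r_l$ about its points are disjoint, so it has at most $e^{4^j}$ points. It is empty when $2l>4^j$. Let $T_j$ be the union of these subsets over $l$. Then $|T_j|\le(1+4^j)e^{4^j}\le e^{2\cdot4^j}$.

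Given $X$ and $j$, let $l$ be the largest index in $[0,J]$ with $L_l(X)\le4^j$. Then $X$ is within $4r_l$ of $T_j$. The sum of $4^j$ over all $j$ leading to the same $l$ is at most $\frac43L_{l+1}(X)$ if $l<J$, and at most $\frac434^J$ if $l=J$. The sum in (ii) is therefore at most
$$C\rho^2\ln k\,\Big(1+\sum_{l<J}4^{-l}L_{l+1}(X)\Big)\le C\rho^2\ln k\ln n.\eqno\blacksquare$$

\begin{lemma}
Let $\pi$ be admissible and let $\Lambda$ be a positive integer. Let $w=4^{j_0}$ and $p=4^J$ be powers of $4$ with $\ln n\le w\le p\le k$. Put
$$\rho^2=\frac{2s}k,\qquad\varepsilon^2=\rho^2\min\{p,\ w+\ln n\ln k\},\qquad\eta^2=\frac1\Lambda+\Lambda\varepsilon^2.$$
If $\xi$ has property $Q(t,K)$ with $t\ge2\Lambda p$, then with probability at least $1-e^{-w}$,
$$\delta_s(A)\le C\Big(\eta+\eta^2+\frac{s\ln n}{\sqrt{kp}}\Big).\eqno(2.4)$$
\end{lemma}

{\it Proof.} Let $\mathcal K=\{V_x:x\mbox{ is $s$-sparse},\ \|x\|_2=1\}$. It lies in the convex hull of the $2n$ matrices $\pm\sqrt sV_j$, which have norm at most $\rho$ and will be our $W_i$. By (2.1), every $X\in\mathcal K$ satisfies $|\|X\|_F^2-1|\le s/k\le\min\{1,\eta^2\}$. So it suffices to bound $|\|X\xi\|_2^2-\|X\|_F^2|$ uniformly on $\mathcal K$.

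{\it Step 1: a finite family of quadratic forms.} Take the sets $T_j$ of Lemma 2.1. For $j_0\le j\le J$ put $M_j=\lceil4^j/\ln n\rceil\le k$, and let $\mathcal Z_j$ be the set of averages of $M_j$ matrices $W_i$, repetitions allowed. Then $|\mathcal Z_j|\le(2n)^{M_j}\le e^{4\cdot4^j}$.

A {\it path} is a sequence $(X_{j_0},\dots,X_j)$ with $X_i\in T_i$. For given $j$ there are at most $e^{3\cdot4^j}$ paths. Fix a singular value decomposition of each member of each $T_i$. For a path, define subspaces of $\mathbb R^k$ by $E_{j_0-1}=\{0\}$ and
$$E_j=E_{j-1}+\operatorname{span}\{\mbox{the leading }\min\{k,\Lambda4^j\}\mbox{ left singular vectors of }X_j\}.$$
Let $P_j$ be the orthogonal projection onto $E_j\cap E_{j-1}^\perp$, which has rank at most $\Lambda4^j$. Fix a $1/2$-net $\mathcal N_j$ of the unit sphere of its range, with $|\mathcal N_j|\le5^{\Lambda4^j}$. For $j=J$, let $P$ be the orthogonal projection onto $E_J^\perp$.

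By (2.2) and Markov's inequality, for fixed $B$ and $q$ as in (2.2), the inequality
$$|\xi^TB\xi-\tr B|\le e^{15}K(\sqrt q\,\|B\|_F+q\|B\|)\eqno(2.5)$$
fails with probability at most $e^{-15q}$. When $B=Y^TY$, (2.5) implies
$$\big|\|Y\xi\|_2-\|Y\|_F\big|\le C\sqrt q\,\|Y\|.\eqno(2.6)$$
Indeed, with $a=\|Y\xi\|_2$, $b=\|Y\|_F$ and $c=\sqrt q\|Y\|$, it gives $|a-b|(a+b)\le C(bc+c^2)$, and either $|a-b|\le c$ or $a+b\ge\max\{b,c\}$.

We require (2.5), for all $j$ and all paths, in the following cases:
\begin{itemize}
\item[(a)] $B=Y^TY$ with $Y=P_jX_j$, and $q=4^j$;
\item[(b)] $B=Y^TY$ with $Y=v^T(Z-X_j)$, $v\in\mathcal N_j$, $Z\in\mathcal Z_j$, and $q=\Lambda4^j$;
\item[(c)] $B=Z^TPZ'$ with $Z,Z'\in\mathcal Z_J$, and $q=p$.
\end{itemize}
Every $q$ is even, because $j_0\ge1$, and is at most $t/2$. Every form involves at most $2k^2$ variables. For given $j$, each case contains at most $e^{11q}$ forms. So the total failure probability is at most $3\sum_{j\ge j_0}e^{-4\cdot4^j}\le e^{-w}$. From now on we fix $\xi$ satisfying all these inequalities.

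{\it Step 2: the path of a given matrix.} Let $X\in\mathcal K$, let $X_j$ be a nearest point of $T_j$, and put $\sigma_j=\|X-X_j\|$. Then
$$\sum_{j=j_0}^J\big(4^j\sigma_j^2+\rho^2\ln n\big)\le C\varepsilon^2.\eqno(2.7)$$
In fact, the sum is at most $C\rho^2\ln n\ln k$ by Lemma 2.1 and $J\le\ln k$. It is also at most $C\rho^2p$, because $\sigma_j\le2\rho$ and $\ln n\le4^j$.

Let $b_j$ be the spectral norm of $X$ followed by the projection onto $E_j^\perp$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $X$, continued by zeros. Weyl's inequality gives $b_j\le\lambda_{\Lambda4^j}+2\sigma_j$ for $j\ge j_0$, and $b_{j_0-1}\le\rho$. Moreover,
$$\frac{3\Lambda}4\sum_{j\ge1}4^j\lambda_{\Lambda4^j}^2\le\sum_{j\ge1}\ \sum_{\Lambda4^{j-1}<i\le\Lambda4^j}\lambda_i^2\le\|X\|_F^2\le2.$$
Since $w\rho^2\le\varepsilon^2$, it follows that
$$\sum_{j=j_0-1}^J4^jb_j^2\le C\eta^2.\eqno(2.8)$$

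{\it Step 3: the component in $E_J$.} By (a) and (2.6),
$$\big|\|P_jX_j\xi\|_2-\|P_jX_j\|_F\big|\le C2^j(b_{j-1}+\sigma_j).$$
Let $Z\in\mathcal Z_j$ be a random average with mean $X$, as in Lemma 2.1(i). Expectations below refer only to such averages. For $v\in\mathcal N_j$, (b) gives
$$|v^T(X-X_j)\xi|^2\le\E|v^T(Z-X_j)\xi|^2\le C\Lambda4^j\,\E\|(Z-X_j)^Tv\|_2^2\le C\Lambda4^j\Big(\sigma_j^2+\frac{\rho^2}{M_j}\Big).$$
Taking the maximum over the net, we get
$$\|P_j(X-X_j)\xi\|_2^2\le C\Lambda(4^j\sigma_j^2+\rho^2\ln n).$$
The rank bound gives $\|P_j(X-X_j)\|_F^2\le\Lambda4^j\sigma_j^2$. The projections $P_j$ are mutually orthogonal and sum to $I-P$. Thus the triangle inequality, (2.7) and (2.8) yield
$$\big(\|(I-P)X\xi\|_2-\|(I-P)X\|_F\big)^2\le\sum_j\big(\|P_jX\xi\|_2-\|P_jX\|_F\big)^2\le C\eta^2.$$
As $\|X\|_F^2\le2$, we obtain
$$\big|\|(I-P)X\xi\|_2^2-\|(I-P)X\|_F^2\big|\le C(\eta+\eta^2).\eqno(2.9)$$

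{\it Step 4: the component in $E_J^\perp$.} Let $Z,Z'\in\mathcal Z_J$ be independent copies of a random average with mean $X$. Since $\E Z^TPZ'=X^TPX$, averaging (c) gives
$$\big|\|PX\xi\|_2^2-\|PX\|_F^2\big|\le C\big(\sqrt p\,\E\|Z^TPZ'\|_F+p\,\E\|Z^TPZ'\|\big).\eqno(2.10)$$
Put $\Sigma=\E ZZ^T$. Then $\E\|Z^TPZ'\|_F^2=\|P\Sigma P\|_F^2$, and $0\preceq\Sigma-XX^T\preceq(\rho^2/M_J)I$. Hence
$$\sqrt p\,\E\|Z^TPZ'\|_F\le\sqrt p\,\Big(b_J\|X\|_F+\frac{\rho^2\sqrt k}{M_J}\Big)\le C\eta+\frac{2s\ln n}{\sqrt{kp}}.$$
By Lemma 2.1(i) and $\|Z-X\|\le2\rho$, we have $p(\E\|Z-X\|)^2\le C\varepsilon^2$. Therefore
$$p\,\E\|Z^TPZ'\|\le p\big(b_J+\E\|Z-X\|\big)^2\le C\eta^2.$$
Adding (2.9) and (2.10) proves (2.4).\hfill$\blacksquare$

\begin{theorem}
Let $\delta\in(0,1)$ and $K\ge1$. There are $c_1,c_2>0$, depending only on $\delta$ and $K$, with the following property. Let $A$ be the matrix (1.3), or any matrix with an admissible array. Let $\xi$ have property $Q(t,K)$; for example, let it be $t$-wise independent as in Remark 1. If
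$$k\ge c_1s\ln n\cdot\min\{\sqrt s,\ln k\}\quad\mbox{and}\quad t\ge c_1t^*,\eqno(2.11)$$
then $\delta_s(A)\le\delta$ with probability at least
$$1-n^{-1}e^{-c_2\min\{t,\,k/s\}}.$$
\end{theorem}

{\it Proof.} Choose $\Lambda$ large and then $\theta\in(0,1)$ small, depending only on $\delta$ and $K$, so that the right side of (2.4) is at most $\delta$ whenever
$$\min\{p,\ w+\ln n\ln k\}\le\frac{2\theta k}s,\qquad p\ge\frac{s^2\ln^2n}{\theta k}.\eqno(2.12)$$
We take $c_1$ sufficiently large in terms of $\delta,K,\Lambda,\theta$.

{\it Case 1: $t\ge16\Lambda\ln n$.} Let $w$ be the largest power of $4$ not exceeding $\min\{t/(2\Lambda),\theta k/s\}$. Then $w\ge2\ln n$. Since $\ln(1+u)\le u$, we also have $t\ge c_1s^2\ln^2n/k$.

If $\ln k\le\sqrt s$, let $p$ be the largest power of $4$ not exceeding $\min\{t/(2\Lambda),k\}$. By (2.11), $\ln n\ln k\le\theta k/s$ and $k\ge c_1^2s^2\ln^2n/k$, so (2.12) holds. If $\ln k>\sqrt s$, let $p=w$. Now (2.11) gives $k/s\ge c_1^2s^2\ln^2n/k$, and (2.12) holds again.

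In both situations Lemma 2.2 applies. The failure probability is at most $e^{-w}\le n^{-1}e^{-w/2}$, as required.

{\it Case 2: $t<16\Lambda\ln n$.} From $t\ge c_1t^*$ we get $\ln(1+u)>c_1/(16\Lambda)$, so $u$ is as large as we wish. Also $t^*\ge1$, because $1+u\le n$. Let $q$ be the largest even integer not exceeding $t/2$. Then $t/4\le q\le8\Lambda\ln n\le k$.

Put $Y_{ij}=\xi^TV_i^TV_j\xi-\tr V_i^TV_j$. By (2.1) and (2.2),
$$\|Y_{ij}\|_{L_q}\le4K\sqrt{q/k},\qquad\delta_s(A)\le s/k+s\max_{i,j}|Y_{ij}|.$$
Since $s/k\le\delta/2$, Markov's inequality gives
$$\Pr(\delta_s(A)>\delta)\le n^2\Big(\frac{512K^2\Lambda}{\delta^2u}\Big)^{q/2}\le n^2(1+u)^{-t/16}\le n^{2-c_1/32}e^{-t/32}.$$
This is at most $n^{-1}e^{-t/32}$ when $c_1\ge96$.\hfill$\blacksquare$

\vspace{2mm}
We next show that the order of $t$ in (2.11) cannot be lowered. In the next two proofs, expectations, norms and densities on a cube $\{\pm1\}^d$ refer to the uniform measure. The {\it weight} of a function in a given degree is the sum of its squared Fourier coefficients of that degree.

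\begin{lemma}
Let $s\ge2$ be even and $1\le\ell\le s$. Let $f_\ell$ be the density of the first $\ell$ coordinates of a uniformly chosen vector in $\{\pm1\}^s$ with sum zero.

{\rm(i)} The weight of $f_\ell$ is zero in odd degrees and at most $(2\ell/s)^{2d}$ in degree $2d$.

{\rm(ii)} If $q\ge2$ and $q\ell\le s/2$, then $\|f_\ell\|_{L_q}\le e^{9q\ell^2/s^2}$.
\end{lemma}

{\it Proof.} (i) A sign vector $\epsilon$ with sum zero satisfies $\prod_i(1+z\epsilon_i)=(1-z^2)^{s/2}$. By symmetry, the coefficients of odd degree vanish and those of degree $2d$ equal $(-1)^d\binom{s/2}d/\binom s{2d}$. For $2d\le\ell$ the weight is therefore
$$\binom\ell{2d}\frac{((2d-1)!!)^2}{\prod_{i=1}^d(s-2i+1)^2}\le\prod_{i=1}^d\Big(\frac{\ell-2i+2}{s-2i+1}\Big)^2\le\Big(\frac{2\ell}s\Big)^{2d}.$$

(ii) Here $\ell\le s/4$, so (i) gives $\E(f_\ell-1)^2\le6\ell^2/s^2$. The numbers $\beta_r=2^{-r}\binom r{\lfloor r/2\rfloor}$ satisfy $\beta_{r-1}/\beta_r\le r/(r-1)$. Hence
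$$f_\ell\le\beta_{s-\ell}/\beta_s\le s/(s-\ell)\le e^{1/q}.$$
For $0\le y\le e^{1/q}$, Taylor's formula gives $y^q\le1+q(y-1)+\frac e2q^2(y-1)^2$. Thus $\E f_\ell^q\le1+9q^2\ell^2/s^2$, which implies (ii).\hfill$\blacksquare$

\begin{theorem}
Suppose that $s\ln n\le k\le n^{1/6}$, and let $t\le10^{-7}t^*$ be a positive integer. Let $A$ consist of any $k$ fixed rows of the $n\times n$ matrix $(\xi_{n-|i-j|}/\sqrt k)$. There are $t$-wise independent uniform signs $\xi_1,\dots,\xi_n$ such that, with probability at least $1-4n^{-1/20}$, the kernel of $A$ contains a nonzero $s$-sparse vector.
\end{theorem}

{\it Proof.} Replacing $s$ by $s-1$ lowers $t^*$ by a factor of at most $4$. So we may assume that $s$ is even and $t\le10^{-6}t^*$. With $\alpha=\frac1{100}\ln n$, this reads
$$t\ln(1+u)\le10^{-4}\alpha.\eqno(2.13)$$

At most $k^2$ columns contain a repeated variable, and each column shares a variable with at most $2k^2$ columns, itself included. We can therefore choose greedily $N\ge n/(3k^2)\ge s$ columns whose $kN$ variables are all distinct. Let the other variables be uniform signs, independent of each other and of these.

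Let $\mathcal B\subset\{\pm1\}^{k\times N}$ be the event that some $s$ of the chosen columns sum to zero. We use linear programming duality, as in \cite{baz}. The maximum of $\Pr(\mathcal B)$ over $t$-wise independent uniform signs equals the minimum of $\E g$ over polynomials $g\ge1_{\mathcal B}$ of degree at most $t$. Fix such a $g$; we must bound $\E g$ from below.

Every polynomial of degree at most $t$ on the cube satisfies $\|g\|_{L_2}\le e^t\|g\|_{L_1}$ \cite[Theorem 9.22]{od}. Since $g\ge0$, interpolation gives
$$\|g\|_{L_{q/(q-1)}}\le e^{2t/q}\,\E g\qquad(q\ge2).\eqno(2.14)$$

Consider the following distribution on $\mathcal B$. Choose a set $S$ of $s$ columns uniformly, and condition each row of a uniform sign matrix to have sum zero on $S$. For a set $U$ of $\ell\le s$ columns, let $F_U$ be the product over the $k$ rows of $f_\ell$, evaluated at the entries in $U$, with $F_\emptyset=1$. Put
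$$\phi_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}F_{U'},\qquad\Phi_\ell=\sum_{|U|=\ell}\phi_U.$$
Each $F_{U'}$ is a conditional expectation of $F_U$. So $\phi_U$ is the part of the Fourier expansion of $F_U$ whose characters meet every column of $U$, and $F_S=\sum_{U\subset S}\phi_U$. A given $U$ lies in $S$ with a probability that depends only on $\ell$ and is at most $(s/N)^\ell$. Since $g\ge1$ on $\mathcal B$, we get
$$1\le\E g+\sum_{\ell=1}^s(s/N)^\ell\,|\E g\Phi_\ell|.\eqno(2.15)$$

{\it Terms with $\ell\le t/\alpha$.} If such terms occur, (2.13) forces $u\le1$, and so $u\le2\ln(1+u)$. Put $q=2t/(\alpha\ell)\ge2$. Then $q\ell\le4\cdot10^{-4}/u\le s/2$, because $u\ge1/s$. By Lemma 2.4(ii),
$$\|\phi_U\|_{L_q}\le2^\ell\|F_U\|_{L_q}\le2^\ell e^{9uq\ell^2\ln n}\le2^\ell e^{\alpha\ell}.$$
Martingale differences satisfy $\|\sum d_i\|_{L_q}^2\le(q-1)\sum\|d_i\|_{L_q}^2$ \cite{rio}. Apply this to the sums $d_i$ of those $\phi_U$ with $|U|=\ell$ and $\max U=i$. Once column $i$ is fixed, $d_i$ is a sum of functions of $\ell-1$ columns, each centered in every one of its columns. Induction on $\ell$ and Minkowski's inequality in $L_{q/2}$ therefore give
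$$\|\Phi_\ell\|_{L_q}^2\le q^\ell\sum_{|U|=\ell}\|\phi_U\|_{L_q}^2.$$
By H\"older's inequality, (2.14) and $q\le s$,
$$|\E g\Phi_\ell|\le\big(2\sqrt{sN}\,e^{2\alpha}\big)^\ell\,\E g.$$

{\it Terms with $\ell>t/\alpha$.} Put $R=8(1+100u\ell)$. Multiplying the weight in degree $2d$ by $R^{t/2-d}$ and using Lemma 2.4(i), we see that the weight of $F_U$ in degrees at most $t$ does not exceed
$$R^{t/2}\Big(\sum_{d\ge0}\Big(\frac{4\ell^2}{Rs^2}\Big)^d\Big)^k\le R^{t/2}\exp\Big(\frac{8k\ell^2}{Rs^2}\Big)\le R^{t/2}e^{\alpha\ell}\le e^{3\alpha\ell}.$$
The last step uses $t\ln R\le3t+100\ell t\ln(1+u)\le4\alpha\ell$. Different $\phi_U$ involve disjoint sets of characters, and $\|g\|_{L_2}\le e^{\alpha\ell}\E g$. Since $g$ has degree at most $t$, the Cauchy--Schwarz inequality gives
$$|\E g\Phi_\ell|\le\big(\sqrt N\,e^{5\alpha/2}\big)^\ell\,\E g.$$

In both cases the $\ell$-th term of (2.15) is at most $\gamma^\ell\E g$, where
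$$\gamma=2s^{3/2}e^{5\alpha/2}N^{-1/2}\le2\sqrt3\,n^{1/4+1/40-1/3}\le4n^{-1/20}.$$
If $\gamma\ge1$ there is nothing to prove. Otherwise (2.15) gives $\E g\ge1-\gamma$.\hfill$\blacksquare$

\vspace{2mm}
We record two consequences of Theorem 2.3. For the first, take $s=3m$ and note that independent variables have property $Q(t,K)$ for every $t$.

\begin{coro}
Let $\xi_1,\dots,\xi_n$ be independent and as in Remark 1, and let $\delta\in(0,1)$. There are $c,c'>0$, depending only on $\delta$ and $L$, such that for $k\ge cm\ln n\cdot\min\{\sqrt m,\ln k\}$ the matrix (1.3) satisfies $\delta_{3m}(A)\le\delta$ with probability at least $1-e^{-c'k/m}$.
\end{coro}

This contains the main theorem of \cite{hfz}, since $m\ln(n/m)\ge\ln n$ for $3m\le n$. The second consequence holds because all the arrays in it are admissible.

\begin{coro}
Theorem 2.3 holds for any fixed set of $k$ rows of a symmetric Toeplitz, Toeplitz, Hankel or circulant matrix. It also holds for any $k$ fixed rows of the left-shifted symmetric Toeplitz matrix, obtained by reversing the order of the columns.
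\end{coro}

\section{Applications}

We return to the two applications treated in \cite{baj,hfz}. In both, a short random seed can replace the $n$ independent variables.

\subsection{System Identification}

Let $x\in\mathbb R^n$ be the $m$-sparse impulse response of a linear time-invariant system. If the input is $a_1,\dots,a_n,a_{n-1},\dots,a_{n-k+1}$, the outputs at times $n,\dots,n+k-1$ form the vector $Ax$, with $A$ as in (1.3). We generate the input by the shift register construction of \cite{aghp}.

Choose uniformly a monic irreducible polynomial $h$ of degree $d$ over $\mathbb F_2$ and, independently, initial bits $b_0,\dots,b_{d-1}$. Extend the bits by the linear recurrence with characteristic polynomial $h$, and put $\xi_i=(-1)^{b_{i-1}}$. The whole input is described by $2d$ bits.

\begin{coro}
Fix $\delta\in(0,1)$, and suppose that $k$ satisfies (2.11), with $c_1$ depending only on $\delta$. A register of length $d=O(t^*\ln k)$ gives $\delta_s(A)\le\delta$ with probability at least $1-1/n$.
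\end{coro}

{\it Proof.} Let $t=\lceil c_1t^*\rceil$ and $d=\lceil2t\log_2k+\log_22n\rceil$. Since $1+u\le k$, we have $\ln n\le t^*\ln k$, and so $d=O(t^*\ln k)$.

For nonempty $U\subset\{0,\dots,n-1\}$, the parity $\sum_{i\in U}b_i$ is a linear function of the initial bits. It vanishes identically only if $h$ divides $\sum_{i\in U}z^i$. This happens for at most $n/d$ of the at least $2^d/(2d)$ choices of $h$. Thus every nonempty product of distinct $\xi_i$ has expectation at most $2n2^{-d}\le k^{-2t}$ in absolute value.

We now argue as in \cite[Lemma 3.1]{rao}. For $B$ and $q$ as in (2.2), the $q$-th moment of $\xi^TB\xi-\tr B$ differs from its value for independent signs by at most
$$k^{-2t}\Big(\sum_{i,j}|B_{ij}|\Big)^q\le k^{-2t}(2k^2\|B\|_F)^q\le\|B\|_F^q.$$
So $Q(t,K)$ holds with an absolute constant $K$, and Theorem 2.3 applies.\hfill$\blacksquare$

\vspace{2mm}
Take $s=3m$ and $\delta<1/3$, so that (1.1) identifies every $m$-sparse response. For $k\le s^2\ln n$ the seed has $O(m^2k^{-1}\ln^2n\ln k)$ bits. For $k$ of order $m^3\ln n$ and $m\ge\ln n$, it has $O(\ln n)$ bits.

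\subsection{Beyond Sparse Signals}

Let $x$ be piecewise constant with $m$ pieces, and let $D$ be the invertible difference operator given by $(Dx)_1=x_1$ and $(Dx)_i=x_i-x_{i-1}$. Then $Dx$ is $m$-sparse. Following \cite{baj,hfz}, measure $x$ with the matrix $AD$. Whenever $\delta_{3m}(A)<1/3$, program (1.1) returns $Dx$, and hence $x$. So the numbers of rows and of seed bits in Corollary 3.1 also suffice for all such signals at once.

\section{Conclusion}

A symmetric Toeplitz matrix with $k\ge const\cdot s\ln n\ln k$ rows has RIP of order $s$ with high probability when its generator is $O(t^*)$-wise independent. For $n\ge k^6$, no smaller order of independence guarantees this. We do not claim that the factor $\ln k$ in the number of rows is optimal. The lower bound concerns what independence alone can guarantee, and it does not exclude specially designed generators with shorter seeds.

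\end{document}
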